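# What Convergent Decentralized Learning Algorithms Reveal When Actions Are Public

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Players who learn an equilibrium by watching each other also learn about each other's payoffs. This paper studies how much of this disclosure is unavoidable. Types are finite-dimensional and have a positive density, and actions are finite and public. The learning algorithm is decentralized but otherwise arbitrary, and it must identify an exact outcome in the limit with probability 1. We prove three results. First, suppose the outcome is a regular solution of semialgebraic equations, each known to one player. Then the history of play determines countably many bases, in one of which the Jacobian is triangular after each player recombines his own equations. Second, this theorem and a matching Newton algorithm give a necessary and sufficient condition for a semialgebraic function of the types to be learnable without disclosing any further equation. Third, we find the exact minimum for almost all three-player games. If the limiting Nash equilibrium has supports of sizes $d_1+1\ge d_2+1\ge d_3+1$, and $p=d_2+d_3-d_1$, then $d_1p+d_2d_3-p(p-1)/2$ equations on payoffs must be disclosed in addition to the equilibrium conditions, and this many suffice. For more players we give bounds, which coincide when at most two players use more than two actions.

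---

Brock, Marimon, Rust and Sargent (1988) asked whether a learning algorithm for finite games can be privacy-preserving, decentralized and globally convergent. They expected such an algorithm to teach the players the relevant parts of one another's objectives. They also attributed the slowness of their own algorithms partly to the neglect of the derivative information that Newton's method uses.

If privacy means only that no player's rule takes another's payoffs as an input, their existence question has been answered. Smooth stationary dynamics fail (Hart and Mas-Colell, 2003), but randomized search succeeds in generic games (Foster and Young, 2006; Germano and Lugosi, 2007). These results do not say which parts of the objectives are the relevant ones. What must an observer of play know by the time equilibrium has been learned?

We show that he must know a system of coordinates in which Gaussian elimination has already been carried out on the Jacobian of the equilibrium conditions, up to countably many possibilities (Theorem 1). This holds even if the algorithm never computes a derivative. Conversely, such coordinates are all that an algorithm needs to disclose (Theorem 2). Together these results characterize the semialgebraic outcomes that can be learned privately (Theorem 3). They also reduce the least possible disclosure in three-player games to a counting problem, which we solve (Theorem 4). The optimal algorithm has the players take turns, one equation at a time, much as in Arnoldi's (1951) iteration.

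The closest earlier results are the characterizations of privately computable functions by Beaver (1989) and Kushilevitz (1992) for two parties, and by Haupt and Hitzig (2021) for sequential elicitation from many agents. They concern discrete protocols that terminate, and they require some agent to begin by announcing a part of the outcome. Section 4 shows that learning in the limit obeys a different criterion.

In economics, Hurwicz (1960) and Mount and Reiter (1974) studied the information needed to verify an equilibrium. Saari and Simon (1978) and Jordan (1987) showed that smooth adjustment processes need more. We impose no smoothness, stationarity or memory bound on the process.

Other related work measures something different. Hart and Mansour (2010) and Babichenko and Rubinstein (2017) count transmitted bits. Farokhi et al. (2015) reconstruct quadratic utilities from the iterates of particular gradient methods. Liu, Farina and Ozdaglar (2025) study differential privacy, under which disclosure of the equilibrium itself counts as a loss.

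The idea behind Theorem 1 is to tell the observer the outcome up to a very small Gaussian error, and then watch his posterior shrink from a Gaussian to a point. Late in the history he learns almost nothing new about the Jacobian. His magnified posterior must therefore factor in the coordinates given by every Jacobian that he still considers possible. A measure halfway between a Gaussian and a point can do this only if those Jacobians are simultaneously triangular. The argument borrows the magnification of measures from geometric measure theory (Preiss, 1987) and the use of invariant measures on projective space from Furstenberg (1963). Its rigidity step is in the spirit of the Darmois–Skitovich theorem.

## 2. Learning Algorithms and What They Disclose

There are $N$ agents. The type $\theta_i$ of agent $i$ lies in an open box in $R^{m_i}$, possibly the whole space, and $m=\sum m_i$. Types are independent with positive densities.

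At each date each agent publicly chooses one of finitely many actions, of which he has at least two. An *algorithm* specifies his action probabilities as a measurable function of his own type and the past actions. By Kuhn's theorem this includes rules with private memory and private randomization. In particular it includes all three algorithms of Brock et al.

List simultaneous actions one at a time. Bayes' rule gives the familiar product property:

**(P)** After each action the posterior on $\theta$ is a product measure, and the action changes only the factor of the agent who took it.

Let $H$ be the infinite history and $\nu_h$ the posterior given $H=h$. By martingale convergence $\nu_h$ is also a product measure.

A set is *semialgebraic* if it is a finite union of sets defined by polynomial equations and inequalities, and a map is semialgebraic if its graph is. We use the following facts (Bochnak, Coste and Roy, 1998).

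- A semialgebraic map on an open set is analytic and of locally constant rank outside a set of lower dimension.
- A semialgebraic set has the same dimension as its Zariski closure. Outside a subset of lower dimension it is locally a manifold of that dimension.
- A semialgebraic family of nonempty sets has a semialgebraic selection.

The admissible *outcomes* are given by a semialgebraic correspondence with finitely many values at almost every $\theta$. An algorithm is *convergent* if some measurable function $X(H)$ is an outcome for $\theta$ with probability 1. In a game, $X(H)$ may be the limit of the empirical frequencies, so convergence of either frequencies or action probabilities to Nash equilibrium qualifies.

Almost all types are covered by countably many boxes $B=\prod B_i$, on each of which the outcomes form finitely many analytic *branches* $f$ of constant rank with disjoint images. Taking coordinates on its image, we regard a branch of rank $n$ as a submersion $f:B\to R^n$. Knowledge of the outcome confines $\theta$ to a fiber of dimension $m-n$.

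We measure disclosure by the further loss of dimension. For each $j$, choose a countable union of semialgebraic sets of dimension at most $j$ with maximal $\nu_h$-measure. Let $\dim_h(\theta)$ be the least $j$ whose union contains $\theta$. This is well defined $\nu_h$-almost everywhere. For any semialgebraic $T$ we have $\dim_h\le\dim T$ almost everywhere on $T$.

**Definition** The *disclosure* of a convergent algorithm is
$$\delta=(m-n)-\dim_H(\theta),$$
where $n$ is the rank of the branch reached. The algorithm is *private* if $\delta=0$ with probability 1.

Thus $\delta$ counts the equations on types that are revealed in addition to the outcome. This notion of privacy is weak, since it holds whenever the posterior has a density on the fiber. Replacing the prior by any positive joint density replaces $\nu_h$ by an equivalent measure and leaves $\delta$ unchanged.

Equilibria solve equations each of which is known to one agent. We express this locally as follows.

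**(A1)** There are a bounded convex open set $\mathcal X\subset R^n$ and maps $g_i(x,\theta_i)\in R^{d_i}$, with $\sum d_i=n$, which are analytic and semialgebraic near the compact closure of $\mathcal X\times B_i$, such that:

1. $f(B)$ lies in a compact subset of $\mathcal X$, and $g_i(f(\theta),\theta_i)=0$ for all $i$;
2. each $\partial g_i/\partial\theta_i$ is onto;
3. all values of $\partial_xg$, where $g=(g_1,\dots,g_N)$, lie in a compact convex set of invertible matrices.

Condition 3 holds near any solution with invertible Jacobian. Write $J=J(\theta)=\partial_xg(f(\theta),\theta)$, and let $J_i$ be the block of rows belonging to agent $i$. Then
$$R^n=E_1\oplus\dots\oplus E_N,\qquad E_i=\bigcap_{j\ne i}\ker J_j=\operatorname{range}\,\partial f/\partial\theta_i. \tag{1}$$
Let $P_i(J)$ be the projection on $E_i$ in this decomposition. Its kernel is $\ker J_i$.

**Definition** A *flag* $F$ is a chain of subspaces $F_0\subset F_1\subset\dots\subset F_n$ with $\dim F_k=k$. It *splits* at $\theta$ if $F_k=\bigoplus_i(F_k\cap E_i)$ for all $k$. Equivalently, every $F_k$ is invariant under every $P_i$.

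If $F$ splits, exactly one $P_i$ is nonzero on $F_k/F_{k-1}$. Call this agent the *owner* $i(k)$ of step $k$. Then
$$\dim J_i(F_k)=\#\{l\le k: i(l)=i\}. \tag{2}$$
Take a basis with $F_k=\operatorname{span}(b_1,\dots,b_k)$. By (2), the square matrix with columns $J_ib_l$, $i(l)=i$, is invertible. For $i=i(k)$, let $\lambda_k$ be the row of its inverse that corresponds to $k$. Then
$$\lambda_kJ_ib_k=1,\qquad \lambda_kJ_ib_l=0\quad\text{for all } l<k. \tag{3}$$
So the Jacobian is triangular in this basis once each agent has recombined his own equations.

## 3. Triangularity of Convergent Learning Algorithms

Every Jacobian has splitting flags. The point of the following theorem is that the observer can name one, up to countably many guesses.

**Theorem 1** Let the branch $f$ satisfy (A1), and take any convergent algorithm. For almost every history $h$ with $X(h)\in f(B)$, there are countably many flags, depending only on $h$, such that at $\nu_h$-almost every $\theta\in B$ one of them splits.

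The proof occupies the rest of this section. Call a finite measure *irreducible* if every polynomial that vanishes on a set of positive measure vanishes on its support.

**Lemma 1** Every finite measure on a Euclidean space is a countable sum of irreducible measures. A product of irreducible measures is irreducible.

**Proof** Decreasing chains of algebraic sets terminate. So a nonzero measure has a minimal algebraic set of positive measure, and its restriction to that set is irreducible. Now take a maximal disjoint family of sets of positive measure with irreducible restrictions. The family is countable, and its complement is null by the preceding remark. The second claim follows from Fubini's theorem, one factor at a time. ∎

Condition the prior on $B$, which preserves (P). Let $A$ be the event $X(H)\in f(B)$, on which $X(H)=f(\theta)$. We may assume that $A$ has positive probability.

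Let $\pi_h$ be the law of $J(\theta)$ under $\nu_h$. On $A$ it is a product over the blocks, because $J_i=\partial_xg_i(X(h),\theta_i)$. Fix any $\pi$ in the support of the distribution of $\pi_H$ given $A$, in the weak topology. Then $\pi$ is also a product. Choose an irreducible summand of each factor, and let $\pi'$ be their product, with support $\Sigma=\prod\Sigma_i$.

Almost every $\pi_h$ is such a $\pi$, and each $\pi$ is a countable sum of such $\pi'$. It therefore suffices to find one flag invariant under all $P_i(J)$ with $J\in\Sigma$.

Take a maximal chain of subspaces invariant under all these projections. Choose linear coordinates in which its members are $U_1\oplus\dots\oplus U_a$, where the $U_a$ are coordinate subspaces. Let $Q_i(J)$ be the block diagonal part of the block triangular matrix $P_i(J)$. Taking this part preserves sums and products. If $L_k$ multiplies $U_a$ by $k^{-a}$, then
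$$L_k^{-1}P_i(J)L_k\to Q_i(J)\quad\text{as } k\to\infty. \tag{4}$$

Let $U$ be the sum of those $U_a$ of dimension at least 2. We must show that $U=0$, so suppose otherwise. Then
$$\text{no line in } U \text{ is invariant under all } Q_i(J),\ J\in\Sigma, \tag{5}$$
since a nonzero component of such a line in some $U_a$ would refine the chain.

For $Q=Q_i(J)$ with $J\in\Sigma$, define the *swap*
$$S(w,w')=\big(w-Q(w-w'),\ w'+Q(w-w')\big).$$
Let $w_U$ denote the $U$-component of $w$. For $0<\rho<1$ and a probability $\mu$ on $R^n$, put
$$c(\mu)=\iint\max\{0,\,1-|w_U-w'_U|/\rho\}\,\mu(dw)\mu(dw').$$
This function is weakly continuous and equals 1 at point masses. Take $\rho$ small enough that $c<1/2$ at the standard Gaussian.

**Lemma 2** There is a probability $\mu$ with $c(\mu)=1/2$ such that
$$e^{(|w|^2+|w'|^2)/2}\mu(dw)\mu(dw') \tag{6}$$
is invariant under every swap.

**Proof** Let $J^1,J^2,\dots$ be dense in $\Sigma$. Fix $k$, and put $L=L_k$ and $\eta=1/(k|L||L^{-1}|)$.

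*Step 1: a history after which little is learned about $J$.* For $l\le k$, choose a continuous function $\chi^l(J)=\prod_i\chi^l_i(J_i)$ with nonnegative factors, supported within $\eta$ of $J^l$, and with $\int\chi^l\,d\pi=1$. The variable
$$Y=\sum_{l\le k}\big|E[\chi^l(J)\mid H,f(\theta)]-1\big|$$
is bounded, and on $A$ it equals $\sum_l|\int\chi^ld\pi_H-1|$. By the choice of $\pi$, the event $A\cap\{Y<1/k\}$ has positive probability. This event is determined by $H$. By Lévy's zero-one law there is a finite history of positive probability, given which $\Pr(A)\ge0.9$ and $EY\le2/k$. Condition on this history from now on.

*Step 2: a noisy view of the outcome.* Let $W$ be a standard Gaussian vector independent of $(\theta,H)$, and put
$$Z=f(\theta)-rLW,\qquad 0<r\le\eta.$$
Let $\hat\chi^l=\chi^l(\partial_xg(Z,\theta))$, taken to be 0 if $Z\notin\mathcal X$. Let $Y'=\sum_{l\le k}|\hat\chi^l-\chi^l(J)|$. For small $r$ we have $EY'\le1/k$.

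Since $f$ is a submersion, $f(\theta)$ has a density. By continuity of translation in $L^1$, the law of $(Z,W)$ tends in total variation to that of $(f(\theta),W)$ as $r\to0$. So for small $r$, with probability at least $0.9$, the law of $W$ given $Z$ has $c<1/2$. Fix such an $r$.

Let $\mathcal G_t$ be generated by $Z$ and the next $t$ actions. On $A$ the vector $W$ is a function of $(Z,H)$, so its law given $\mathcal G_t$ converges to a point mass. By Doob's maximal inequality, with probability at least $0.8$ we have, for all $t$,
$$E[|W|^2\mid\mathcal G_t]\le10n,\qquad E[Y+Y'\mid\mathcal G_t]\le30/k.$$
Fix a realization $Z=z$ and a continuation of the history for which all these events occur.

Put $w(\theta)=L^{-1}(f(\theta)-z)/r$. Each posterior $\nu$ of $\theta$ given $\mathcal G_t$ has the following properties.

- (a) The measure $e^{|w(\theta)|^2/2}\nu(d\theta)$ is a product measure.
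- (b) $\int|w|^2d\nu\le10n$.
- (c) $|\int\psi(w)(\hat\chi^l-1)\,d\nu|\le30/k$ whenever $|\psi|\le1$ and $l\le k$.

Property (a) follows from (P) and Bayes' rule. For (c), replace $\hat\chi^l$ by $\chi^l(J)$ and condition first on $(H,f(\theta),W)$.

Consecutive posteriors differ by a factor that depends on only one agent's type. Their mixtures therefore also satisfy (a)–(c). Along the sequence of posteriors, the value of $c$ at the law of $w$ starts below $1/2$ and tends to 1. So under some mixture $\nu$ of two consecutive posteriors, $w$ has a law $\mu_k$ with $c(\mu_k)=1/2$. By (b), a subsequence of the $\mu_k$ converges weakly to a probability $\mu$, and $c(\mu)=1/2$.

*Step 3: invariance.* Fix $l$ and $i$, and let $S$ be the swap for $Q_i(J^l)$. For large $k$, (c) implies $z\in\mathcal X$. The measure $\lambda=\hat\chi^le^{|w|^2/2}\nu$ is a product. Hence $\lambda\otimes\lambda$ is invariant under the involution $\iota$ that exchanges $\theta_i$ and $\theta_i'$ in a pair $(\theta,\theta')$. We show that $\iota$ acts on $(w,w')$ approximately as $S$.

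For any $\theta\in B$,
$$g(z,\theta)=-r\bar J(\theta)Lw(\theta),$$
where $\bar J(\theta)$ is the average of $\partial_xg$ over the segment from $z$ to $f(\theta)$. By (A1), $\bar J$ and its inverse are uniformly bounded.

Consider a pair at which $\hat\chi^l>0$ for both members and $|w|,|w'|\le R$. The exchange only rearranges the blocks of $g(z,\theta)$ and $g(z,\theta')$. So all four type profiles, before and after the exchange, satisfy $|Lw|\le CR|L|$ for a constant $C$. All four also have $\hat\chi^l>0$, and so they have $\bar J=J^l+O(\eta+rR)$. By the choice of $\eta$, at each of them
$$\xi(\theta):=-L^{-1}(J^l)^{-1}g(z,\theta)/r=w(\theta)+O_R(1/k).$$
Now $\iota$ acts on $(\xi,\xi')$ exactly as the swap formed with the projection $L^{-1}P_i(J^l)L$. By (4),
$$(w,w')\circ\iota=S(w,w')+o(1),$$
uniformly over such pairs.

Let $\psi$ be continuous with compact support on $R^{2n}$. Both $\iota$ and $S$ are involutions. So, $\lambda\otimes\lambda$-almost everywhere, the functions $\psi((w,w')\circ\iota)$ and $\psi(S(w,w'))$ vanish when $(w,w')$ is outside a fixed bounded set, and they differ uniformly by $o(1)$. By (c), the image of $\lambda$ under $w$ converges vaguely to $e^{|w|^2/2}\mu$. Hence $\psi$ and $\psi\circ S$ have the same integral under (6). Continuity extends this from the $J^l$ to all $J\in\Sigma$. ∎

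On a one-dimensional $U_a$, each $Q_i(J)$ is 0 or 1. A swap therefore preserves the contribution of these coordinates to $|w|^2+|w'|^2$. It follows that the marginal $\mu_U$ of $\mu$ on $U$ has the invariance property (6) on $U$.

**Lemma 3** The measure $\mu_U$ has no atoms.

**Proof** Suppose $a$ is an atom. Since $c(\mu)=1/2$, it does not carry all the mass. Fix $J\in\Sigma$. As $\sum_iQ_i=I$, for some $i$ the set $D=\{w:Q_i(J)(w-a)\ne0\}$ has positive measure. The swap carries $\{a\}\times D$ to a set of positive measure. The first coordinates of that set have the form $a+v$, with $v\ne0$ and $Q_i(J)v=v$.

This holds for every $J\in\Sigma$. By Fubini's theorem, there are $v\ne0$ and $i$ such that $Q_i(J)v=v$ on a set of positive $\pi'$-measure. After multiplication by $\det J$ this is a polynomial equation in $J$, so it holds throughout $\Sigma$. Then $Q_j(J)v=0$ for $j\ne i$, which contradicts (5). ∎

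**Lemma 4** Some probability on the projective space of $U$ is invariant under all the reflections $I-2Q_i(J)$, $J\in\Sigma$.

**Proof** Let $w,w'$ be independent with law $\mu_U$, and put $\Delta=w-w'$. By Lemma 3, $\Delta\ne0$ almost surely. Also $\Pr(|\Delta|\le\rho)\ge c(\mu)=1/2$.

A swap fixes $w+w'$ and applies the reflection $\Gamma=I-2Q_i(J)$ to $\Delta$. By the parallelogram law, the measure $\Lambda=e^{|\Delta|^2/4}\operatorname{law}(\Delta)$ is invariant under $\Gamma$. Put
$$\beta(\Delta)=\min\Big\{1,\ \frac{\log^+(1/|\Delta|)}{\log(1/\rho)}\Big\}.$$
Then $\int\beta\,d\Lambda\ge1/2$. The difference $|\beta\circ\Gamma-\beta|$ is at most $\log|\Gamma|/\log(1/\rho)$. It vanishes outside the ball of radius $|\Gamma|$, whose $\Lambda$-measure is at most $e^{|\Gamma|^2/4}$.

So the law of the direction of $\Delta$ under the normalized measure $\beta\Lambda$ is invariant under $\Gamma$ up to an error $O(1/\log(1/\rho))$. Take a weak limit point as $\rho\to0$. ∎

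**Proof of Theorem 1** Let $V\ne0$ be the span of the support of the probability in Lemma 4. It is invariant under every $Q_i(J)$.

Let $J,J'\in\Sigma$ differ only in block $i$. By (1), $P_i(J)$ and $P_i(J')$ have the same range. So $Q=Q_i(J)$ and $Q'=Q_i(J')$ satisfy $QQ'=Q'$ and $Q'Q=Q$. Hence
$$(I-2Q)(I-2Q')=I+2(Q'-Q),\qquad (Q'-Q)^2=0.$$
Under the powers $I+2t(Q'-Q)$ of this map, every direction converges to a direction in $\ker(Q'-Q)$. An invariant probability is therefore carried by that kernel. Thus the restriction of $Q_i(J)$ to $V$ does not change when $J_i$ changes.

If instead $J$ and $J'$ agree in block $i$, then $P_i(J)$ and $P_i(J')$ have the same kernel. In this case $QQ'=Q$ and $Q'Q=Q'$, so $Q$ and $Q'$ have the same kernel.

Since $\Sigma$ is a product set, these two facts show that the kernel of $Q_i(J)|_V$ does not depend on $J$. Its range is the intersection of the kernels of the other $Q_j(J)|_V$, so the range does not depend on $J$ either. Any nonzero vector in one of these ranges spans an invariant line, contradicting (5). Hence $U=0$, and the maximal chain is a flag. ∎

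## 4. Convergence of a Decentralized Newton Algorithm

We now show that a splitting flag is all that need be disclosed. The flag may depend on the outcome and on further statistics, provided the agents can compute these in turn.

**(A2)** There are semialgebraic vector-valued statistics $\phi=(\phi_1,\dots,\phi_q)$ on $B$, with $q\ge0$. Each $\phi_j$ is a function of $f,\phi_1,\dots,\phi_{j-1}$ and one designated agent's type. Some flag, which is a semialgebraic function of $(f,\phi)$, splits at every $\theta\in B$.

**Theorem 2** Suppose almost every type lies in a box with a branch satisfying (A1) and (A2). Then there is a convergent algorithm which reaches one of these branches and has $\delta\le\dim\phi(B)$ there, with probability 1. Moreover, for almost every $\theta$, all sufficiently close types with the same value of $(f,\phi)$ generate exactly the same law of the history.

**Proof** Agents transmit integers in a self-delimiting binary code, using their first two actions at dates $1,4,9,\dots$. At other dates their action probabilities depend only on past messages, so those actions carry no information.

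Near almost every type, the maps in (A2) and their lists of arguments are analytic of constant rank, and the owners $i(k)$ are constant. By the constant rank theorem we can write
$$\phi_j=\Phi_j(f,\phi_1,\dots,\phi_{j-1},\theta_i),$$
with $\Phi_j$ smooth on an open set. In the same way the flag has a basis $b_k(f,\phi)$ that is smooth on an open set.

*The local iteration.* A stage begins with a public estimate $z$ and a public $\varepsilon$ such that $|z-f(\theta)|\le\varepsilon$. It consists of $M=q+n$ messages. Message $j$ is rounded, coordinate by coordinate, on a grid of mesh $\tau_j=\varepsilon^{1-j/(3M)}$. Note that $\tau_0=\varepsilon$ and $\tau_M=\varepsilon^{2/3}$.

The first $q$ messages are the values $\Phi_j(z,\hat\phi_1,\dots,\hat\phi_{j-1},\theta_i)$, rounded to $\hat\phi_j$. Put $\hat b_l=b_l(z,\hat\phi)$ and $\hat J_i=\partial_xg_i(z,\theta_i)$. Form $\hat\lambda_k$ from these as $\lambda_k$ was formed in Section 2. Then, for $k=n,\dots,1$, agent $i=i(k)$ announces the rounded value $\hat t_k$ of
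$$\hat\lambda_k\Big(g_i(z,\theta_i)/\varepsilon-\sum_{l>k}\hat t_l\hat J_i\hat b_l\Big).$$
The next estimate is $z-\varepsilon\sum_k\hat t_k\hat b_k$.

Define the *ideal values* of the messages to be the $\phi_j(\theta)$ and the bounded numbers $t_k$ given by $z-f(\theta)=\varepsilon\sum_kt_kb_k$. Given $z$ and $\varepsilon$, they depend on $\theta$ only through $(f,\phi)$. By Taylor's formula,
$$g_i(z,\theta_i)/\varepsilon=\sum_lt_lJ_ib_l+O(\varepsilon).$$
By (3) and induction on $j$, message $j$ before rounding is within $C\tau_{j-1}$ of its ideal value. The constant $C$ is locally uniform in $\theta$ and does not depend on the positions of the grids.

The new estimate therefore has error $O(\varepsilon^{5/3})$. This is at most $\varepsilon^{3/2}$ once $\varepsilon$ is below a locally uniform threshold. The next stage uses $\varepsilon^{3/2}$ in place of $\varepsilon$, and the estimates converge to $f(\theta)$. If $n=0$, no iteration is needed.

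*Getting started.* Call a product of dyadic cubes *ready* if one such iteration, with one initial $(z,\varepsilon)$, is valid for all its types. Fix in advance one iteration for each ready product. The agents first announce successively finer dyadic cubes containing their types, stopping when the product is ready. For almost every type this takes finitely many messages.

*Disclosure.* Shift all the grids by independent uniform amounts. Call a message *critical* if, before rounding, one of its coordinates is within $2C\tau_{j-1}$ of a rounding boundary. This has probability $O(\tau_{j-1}/\tau_j)=O(\varepsilon^{1/(3M)})$, which is summable over the stages. By the Borel–Cantelli lemma and Fubini's theorem, we can fix the shifts so that almost every $\theta$ has only finitely many critical messages, none of them exactly on a boundary.

Let $\theta'$ have the same $(f,\phi)$ as such a $\theta$. As long as their past messages agree, their ideal values agree, so a noncritical message is rounded identically. If $\theta'$ is close enough to $\theta$, the initial cubes and the finitely many critical messages also agree, by continuity. Thus all messages agree.

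Given $(f,\phi)$ and the initial cubes, the prior has a density on a manifold of dimension at least $m-n-\dim\phi(B)$. On almost every such manifold, the message sequence is locally constant almost everywhere. It therefore takes only countably many values outside a null set, and conditioning on it leaves a density. The posterior $\nu_h$ is a mixture of these conditional laws, so it vanishes on semialgebraic sets of smaller dimension. ∎

In a game, let the players use the current estimate as their mixed strategies at the non-square dates. Their action probabilities then converge to equilibrium along these dates, and the empirical frequencies converge almost surely. The algorithm is meant to establish what is informationally possible; it is not offered as a model of optimizing behavior.

For an arbitrary semialgebraic function $f$ of the types, let $E_i(\theta)$ be the range of $\partial f/\partial\theta_i$. This is the space of directions in which agent $i$ can move the outcome.

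**Theorem 3** A semialgebraic function $f$ has a private convergent algorithm if and only if, for almost every $\theta$:

1. the sum of the spaces $E_i(\theta)$ is direct, and
2. some flag in this sum splits at every $\theta'$ near $\theta$ with $f(\theta')=f(\theta)$.

**Proof** Work in a box on which $f$ is a submersion to $R^n$. We first show that condition 1 yields (A1) near almost every type. Divide the coordinates of $\theta_i$ into $(a_i,v_i)$, so that $\partial f/\partial a_i$ is an isomorphism onto $E_i$. Solve $f=x$ locally for $a=G(x,v)$. Differentiating in $v_j$ gives
$$\sum_i\frac{\partial f}{\partial a_i}\frac{\partial G_i}{\partial v_j}+\frac{\partial f}{\partial v_j}=0.$$
Since the sum of the $E_i$ is direct, $\partial G_i/\partial v_j=0$ for $i\ne j$. So the maps $g_i=G_i(x,v_i)-a_i$ satisfy (A1) on a small box.

*Necessity.* Take a private algorithm. On $B$, the posterior $\nu_h$ is a product measure carried by a fiber $T$, and it vanishes on semialgebraic sets of dimension less than $m-n$.

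Take a product of irreducible summands of its factors, and let $Z_i$ be the Zariski closures of their supports. Then $\prod Z_i$ lies in the Zariski closure of $T$ and has positive measure, so it has dimension $m-n$. Near almost every point of this summand, each $Z_i$ is a manifold, and $T$, its Zariski closure and $\prod Z_i$ are manifolds of dimension $m-n$. These three sets therefore coincide locally. Hence $\ker Df$ is the direct sum of the spaces $\ker\partial f/\partial\theta_i$, which is condition 1.

Theorem 1 now applies. Almost every $\theta$ lies in one of countably many semialgebraic subsets of $T$, on each of which a fixed flag splits. The points of such a subset that are not interior to it in $T$ form a set of dimension less than $m-n$, which is null. This gives condition 2.

*Sufficiency.* The supremum of the radii at most 1 for which condition 2 holds is a semialgebraic function of $\theta$. It is positive and continuous near almost every type. So almost every type lies in a box in which each fiber has a common splitting flag. Choose this flag as a semialgebraic function of the outcome, and apply Theorem 2 with $q=0$. ∎

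Condition 1 says that the outcome can be verified by separate tests, as in Hurwicz's mechanisms. It is the differential form of the corners lemma of Chor and Kushilevitz (1991). Condition 2 is what learning requires in addition to verification.

For example, let two agents know parabolas $y_1(s)$ and $y_2(s)$, with coefficients in small boxes, near a transversal crossing. The crossing point $(s,y)$ satisfies condition 1. It violates condition 2, because $F_1$ must be one of the two tangent lines and both vary along a fiber.

Now add the slope $a=y_1'(s)$ to the outcome. Then
$$E_1=\operatorname{span}\{(1,y_2',0),(0,0,1)\},\qquad E_2=\operatorname{span}\{(1,a,y_1'')\}.$$
The flag with $F_1=\operatorname{span}\{(0,0,1)\}$ and $F_2=\{dy=a\,ds\}$ splits and depends only on the outcome. So $(s,y,a)$ can be learned privately.

Yet neither agent alone can compute any nonconstant smooth function of this outcome. For agent 2, its differential would vanish on $E_1$ for all values of $y_2'$, and hence everywhere. For agent 1, it would vanish on the nonintegrable plane field $F_2$, which again makes the function constant. Private learning is therefore possible here although the first move required by the discrete characterizations does not exist.

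## 5. Disclosure in Finite-Player, Finite-Action Games

Now let $\theta_i$ be player $i$'s payoff array, and let the outcomes be the Nash equilibria. Consider an equilibrium whose supports have sizes $d_i+1$, and number the players so that $d_1\ge d_2\ge\dots\ge d_N$. Put $e=\sum_{i<j}d_id_j$.

**Theorem 4** The following statements hold with probability 1, where the $d_i$ refer to the equilibrium reached.

(a) Let $N=3$ and $p=d_2+d_3-d_1$. Every convergent algorithm has
$$\delta\ \ge\ e-d_1^2-\binom p2\ =\ d_1p+d_2d_3-\frac{p(p-1)}2,$$
and some convergent algorithm attains equality.

(b) For any $N\ge2$, every convergent algorithm has
$$\delta\ \ge\ e-d_1^2-\sum_{i\ge3}\binom{d_i}2,$$
and some convergent algorithm has $\delta\le e-d_1^2$.

For completely mixed equilibria of three-player games with $d+1$ actions each, the minimum is $d(3d+1)/2$. The row spaces of the three blocks $J_i$ contain $3d^2$ parameters. Eliminating one whole player at a time discloses $2d^2$ of them, which is not optimal once $d\ge2$.

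To set up the proof, let $x\in R^n=O_1\oplus\dots\oplus O_N$ list the free probabilities on the supports, with $\dim O_i=d_i$. Let $g_i$ list the payoff differences between one action in player $i$'s support and the others.

By Harsanyi (1973), almost every game has finitely many equilibria, and at each of them unused actions are strictly inferior and $J$ is invertible. So (A1) holds locally. The Jacobian lies in the linear space
$$\mathcal J=\{J: J_iO_i=0\text{ for all } i\},$$
and its invertibility implies $d_1\le\sum_{i\ge2}d_i$.

Any affine function of the opponents' probabilities can be a component of $g_i$. Hence, for fixed $x$, the linear map $\theta\mapsto(g,\partial_xg)$ is onto $R^n\times\mathcal J$. Codimensions in $\mathcal J$ therefore carry over to a fiber of $f$, and $J(\theta)$ almost surely avoids any given null subset of $\mathcal J$.

Define the *score* of a splitting flag, with its owners, by
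$$s=\sum_{k=1}^n\dim\big(O_{i(k)}\cap F_k\big).$$
By (2), $F_k$ may be replaced by $F_{k-1}$ in this sum.

**Lemma 5** The Jacobians in $\mathcal J$ for which a given flag splits with given owners form a set of codimension at least $e-s$.

**Proof** Let $A_i$ be the set of steps $l$ at which $\dim(O_i\cap F_l)$ increases. By (2), player $i$ owns none of them. For player $i$, choose a basis of the flag with $b_l\in O_i$ for $l\in A_i$. The free columns of $J_i$ are then the $J_ib_l$ with $l\notin A_i$.

If $l\notin A_i$ and $i(l)\ne i$, then (2) puts this column in the span of the earlier ones. This imposes $\#\{k>l:i(k)=i\}$ equations on the column. Summing over $l$ and $i$ counts the pairs $l<k$ with different owners, of which there are $e$, except those with $l\in A_{i(k)}$, of which there are $s$. ∎

**Lemma 6** For almost every $J\in\mathcal J$, every splitting flag has $s\le d_1^2+\sum_{i\ge3}\binom{d_i}2$. If $N=3$, it has $s\le d_1^2+\binom p2$.

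**Proof** Let $Y_j=R^{d_j}$ be the target of $J_j$. A *chain* for $J$ raises subspaces $O_i'\subset O_i$ and $Y_j'\subset Y_j$ from zero to the whole spaces, one dimension at a time, always keeping $J_jO_i'\subset Y_j'$. Its *pattern* records which space is raised at each of the $2n$ steps. Its score is the number of pairs consisting of an $O_i$-step and a later $Y_i$-step, summed over $i$.

A splitting flag gives a chain with the same score. Use the spaces $O_i\cap F_k$ and $J_j(F_k)$, and at each $k$ raise $Y'_{i(k)}$ first.

Now work over the complex numbers. Flag varieties are projective, so the matrices $J$ that admit a chain with a given pattern form an algebraic set. It suffices to find one $J^\circ\in\mathcal J$, not necessarily invertible, all of whose chains obey the bound. Each pattern with a larger score then occurs only on a proper algebraic set, whose real points are null.

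We take $J^\circ$ to be a direct sum. Summand $a$ is specified by two sets of players, $(O(a),Y(a))$. It has one coordinate $o_i^a$ in $O_i$ for each $i\in O(a)$, and one coordinate $y_j^a$ in $Y_j$ for each $j\in Y(a)$. Its entry from $o_i^a$ to $y_j^a$ is 1 if $i\ne j$ and 0 otherwise.

The torus that rescales the summands separately acts on the projective variety of chains with a given pattern. A torus acting on a nonempty projective variety has a fixed point (Borel, 1991). This is a standard device in the study of subrepresentations of quivers. In a fixed chain all the subspaces are coordinate subspaces. So the chain is an ordering of the $2n$ coordinates in which $y_j^a$ precedes $o_i^a$ whenever $i\ne j$.

Call $(i,a,b)$ a *point* if $o_i^a$ precedes $y_i^b$. The score is the number of points. For $i\ne j$, the points $(i,a,b)$ and $(j,b,a)$ cannot coexist, since they would give
$$o_i^a<y_i^b<o_j^b<y_j^a<o_i^a.$$
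So a summand has at most one point with itself. If two different summands have points in both directions, they have exactly two, with a common player in $O(a)\cap Y(a)\cap O(b)\cap Y(b)$. Otherwise they have at most $\max\{|O(a)\cap Y(b)|,|O(b)\cap Y(a)|\}$ points.

For the first bound, take $O(a)=Y(a)=\{i:d_i\ge a\}$ for $a=1,\dots,d_1$. A pair $a<b$ has at most $2+\#\{i\ge3:d_i\ge b\}$ points. The total is at most $d_1^2+\sum_{i\ge3}\binom{d_i}2$.

For $N=3$, put $u=d_1-d_2$ and $v=d_2-d_3$. Take the following summands, whose dimensions add up correctly:

- $p$ copies of $(123,123)$;
- $u$ copies each of $(13,12)$ and $(12,13)$;
- $v$ copies each of $(1,2)$ and $(2,1)$.

Call the first $t=p+2u$ summands large and the rest small. Two large summands have at most 2 points, or 3 if both are of the first kind. A large and a small summand have at most 1. Two small summands have at most 1 if they are of different kinds, and none otherwise. A small summand has no point with itself. The total is at most
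$$t+2\binom t2+\binom p2+2tv+v^2=(t+v)^2+\binom p2=d_1^2+\binom p2. \qquad∎$$

**Lemma 7** There are statistics satisfying (A2) with $\dim\phi(B)\le e-d_1^2$. If $N=3$, they can be chosen with $\dim\phi(B)\le e-d_1^2-\binom p2$.

**Proof** The statistics are the subspaces $F_{n-1},\dots,F_0$, represented by their orthogonal projections and announced in this order. Player $i$ has $d_i$ turns. Suppose the current subspace is $F_k$. Let $y_i$ be the number of turns player $i$ has left, and put $o_i=\dim(O_i\cap F_k)$.

Inductively, $F_k=J^{-1}(\bigoplus_jY_j')$ with $\dim Y_j'=y_j$. So $\ker J_i\cap F_k$ has codimension $y_i$ in $F_k$. The speaker $i$ announces a hyperplane of $F_k$ containing this subspace. This preserves the inductive form, so the resulting flag splits.

He chooses the hyperplane as follows. An ordered basis of $F_k$ is fixed as a semialgebraic function of the earlier announcements. He adds its vectors in order to $\ker J_i\cap F_k$, skipping any already in the span, until he has added $y_i-1$ of them.

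The hyperplane contains the direct sum of $O_i\cap F_k$ and the span of these vectors. Given the earlier announcements, it thus lies in a finite union of sets of dimension $k-y_i-o_i$. The numbers $k-y_i$ sum to $e$ over all turns. So if the speakers' values of $o_i$ always sum to at least $s$, then $\dim\phi(B)\le e-s$.

A turn leaves the speaker's $o_i$ unchanged and lowers each other $o_j$ by at most 1. Letting player 1 take all his turns first gives $s=d_1^2$.

For $N=3$ we use the freedom in the basis. If it begins with a basis of an $\ell$-dimensional subspace of $O_j\cap F_k$, where $\ell<y_i$, then the announced hyperplane contains that subspace. We say that the speaker *protects* the bound $o_j\ge\ell$. Starting from $y=o=(d_1,d_2,d_3)$, use the following schedule.

| Speaker | Turns | Protects | Lower bound on $o$ afterwards |
|---|---|---|---|
| 1 | $d_1-d_3$ | $o_3\ge d_3$ | $(d_1,p,d_3)$ |
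| 1 | $d_3-p$ | $o_2\ge p$ | $(d_1,p,p)$ |
| 2 | $d_2-p$ | $o_3\ge p$ | $(d_3,p,p)$ |
| 3 | $d_3-p$ | $o_2\ge p$ | $(p,p,p)$ |

At each of these turns the protected dimension is less than the speaker's $y_i$. Together they score at least $d_1(d_1-p)+p(d_1-p)=d_1^2-p^2$, and they leave $y=(p,p,p)$.

Now play rounds $a=p,\dots,1$. Round $a$ starts with $y=(a,a,a)$ and $o\ge(a,a-1,a)$. Player 1 speaks and protects $o_2\ge a-1$. Player 2 then protects $o_3\ge a-1$, and player 3 protects $o_1\ge a-1$. The round scores at least $a+2(a-1)$ and ends with $o\ge(a-1,a-2,a-1)$, as the next round requires. The total score is at least
$$d_1^2-p^2+\sum_{a=1}^p(3a-2)=d_1^2+\binom p2. \qquad∎$$

**Proof of Theorem 4** By Theorem 1, the posterior on each box is carried by countably many semialgebraic subsets of a fiber, on each of which a fixed flag splits with fixed owners. Almost surely the true Jacobian is not exceptional in Lemma 6. Lemma 5 then gives both lower bounds. Theorem 2 and Lemma 7 give the upper bounds. ∎

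With two players $d_1=d_2$, so there is a private convergent algorithm. When at least three players mix, the lower bound in (b) is at least $\sum_{i\ge3}\big(d_2d_i-\binom{d_i}2\big)>0$. Three players mix in every equilibrium of every game near Jordan's (1993) three-player matching pennies. This remains true after adding strictly dominated actions, and further players with strictly dominant actions. So if the privacy criterion of Brock et al. is strengthened to $\delta=0$, their three criteria can be met in almost all games with two players, and cannot be met with three or more.

The bounds in (b) agree when $d_3\le1$. We have not determined the exact minimum for general supports with four or more players. All of our lower bounds concern exact limits and an observer who sees every action and has unlimited computing power. They do not apply to players who have secure private channels.
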